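# Outliers of large sparse balanced random matrices obeying Dale's law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity theory of Rouault and Druckmann confines the spectrum of a sparse excitatory–inhibitory matrix to a disc, and uses only the moduli of the couplings. We determine how accurate this picture can be when excitation and inhibition balance on average, for $N$ neurons with $\mu=o(N)$ connections each. Fix a small $\epsilon>0$. If $\mu$ lies between a large constant and $N^{1/2+\epsilon}$, then with high probability no eigenvalue leaves the disc by more than a relative distance $N^{-1/2+2\epsilon}$. If $\mu\ge N^{1/2+\epsilon}$, Dale's law expels a halo of order $N/\mu$ eigenvalues to relative distances of order $\mu/N$. The halo disappears when the signs are randomized. In this second regime we compute its profile, show that away from the real axis it is locally determinantal, and prove Gumbel laws for the spectral radius and the rightmost eigenvalue.

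---

A recurrent network loses its stability through the outermost eigenvalues of its coupling matrix. A theory of the bulk density locates this transition only as well as it controls the few eigenvalues outside the bulk. In neural circuits the matrix is sparse, and by Dale's law each column has a single sign. Both features can affect these eigenvalues.

Rouault and Druckmann [1] derived self-consistent equations for such matrices, in which the couplings enter only through $|J_{ij}|^2$. They found a circular edge, a correction of order $1/\mu$ to the density there, and a tail that vanishes as $N$ grows. Rigorous results have since been obtained for a single population. At fixed mean degree the limiting law exists [2], and the eigenvalues other than the Perron eigenvalue stay within $o(1)$ of the disc [3] and reach its boundary [4]. When the degree grows polynomially, they stay within $N^{-1/2+o(1)}$ of it, as for Gaussian matrices [5].

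Dense balanced networks behave differently. Rajan and Abbott [6] observed eigenvalues at a finite distance from the disc. Tao [7] identified them with the zeros of a Gaussian power series; see also [8,9]. These works concern a fixed ratio between the mean and the standard deviation of a coupling. In a sparse network this ratio tends to zero. Here we show that the outliers then become more numerous as they approach the disc, and that they exceed the usual scale $N^{-1/2}$ once $\mu$ is polynomially larger than $\sqrt N$. This gives a lower bound on the error of any theory that ignores the signs.

We use the model of [1]. Fix $f\in(0,1)$ and $J_{\rm ex},J_{\rm inh}>0$. The $N^2$ entries of $J$ are independent. In the first $\lfloor fN\rfloor$ columns an entry equals $J_{\rm ex}$ with probability $\mu_{\rm ex}/N$. In the other columns it equals $-J_{\rm inh}$ with probability $\mu_{\rm inh}/N$. Otherwise it is zero. We assume throughout that the network is *balanced*,
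$$
f\mu_{\rm ex}J_{\rm ex}=(1-f)\mu_{\rm inh}J_{\rm inh},\tag{1}
$$
as is the network simulated in [1]. The mean number of connections $\mu=f\mu_{\rm ex}+(1-f)\mu_{\rm inh}$ may depend on $N$, with $1\le\mu=o(N)$. Put
$$
z_c^2=\sum_j \operatorname{Var}J_{1j},\qquad \alpha=z_c^{-2}\sum_j(\mathbb E J_{1j})^2 .
$$
Here $z_c$ is the critical radius of [1,6], and $\alpha\asymp\mu/N$. If $\mu_{\rm ex}=\mu_{\rm inh}$, then $\alpha=\mu/(N-\mu)$.

Let $\tilde J$ be obtained by multiplying the entries of $J$ by independent fair signs. Write $r(\cdot)$ for the spectral radius, and "whp" for "with probability tending to one".

**Theorem 1.** *For $0<\epsilon<1/4$ there is a constant $\mu_0=\mu_0(\epsilon,f,J_{\rm ex},J_{\rm inh})$ such that, if $\mu\ge\mu_0$, then whp*
$$
r(J-\mathbb EJ)\le z_c(1+N^{-1/2+2\epsilon}),\qquad r(\tilde J)\le z_c\sqrt{1+\alpha}\,(1+N^{-1/2+2\epsilon}).
$$
*If also $\mu\le N^{1/2+\epsilon}$, then whp $r(J)\le z_c(1+N^{-1/2+2\epsilon})$.*

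This gives a rate for the disappearance of the tail, already at large fixed connectivity. To describe what happens at larger $\mu$, write an eigenvalue as
$$
\lambda=z_ce^{\alpha s},\qquad t=2\operatorname{Re}s,\qquad \theta=\alpha\operatorname{Im}s .
$$

**Theorem 2.** *Suppose that $N^{1/2+\epsilon}\le\mu=o(N)$ for some $\epsilon>0$.*

*(a) For each fixed $t>0$, the number $\mathcal N(t)$ of eigenvalues of $J$ with $|\lambda|^2>z_c^2e^{\alpha t}$ satisfies*
$$
\alpha\,\mathcal N(t)\longrightarrow \frac{e^{-t}}{t}\qquad\text{in probability.}
$$

*(b) For each fixed $\theta_0\in(0,\pi)$, the points $s-i\theta_0/\alpha$ in the half-plane $\operatorname{Re}s>0$ converge in law to the determinantal process with kernel*
$$
\mathcal K(s,s')=\frac1\pi\int_1^\infty x\,e^{-x(s+\bar s')}\,dx .\tag{2}
$$

**Theorem 3.** *Under the same assumption, let $\tau=\log(1/\alpha)$. Then*
$$
\frac{r(J)}{z_c}=1+\frac\alpha2\Big(\tau-\log(2\tau)+G_N\Big),
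$$
$$
\frac{\max\operatorname{Re}\lambda}{z_c}=1+\frac\alpha2\Big(\frac\tau2-\log(2\sqrt\pi\,\tau)+G_N'\Big),
$$
*where the distribution functions of $G_N$ and $G_N'$ both converge to $\exp(-e^{-x})$. A rightmost eigenvalue $\lambda_*$ satisfies*
$$
\mathbb P\big(|\operatorname{Im}\lambda_*|\le y\,z_c\sqrt\alpha\big)\to\operatorname{erf}(y),\qquad y\ge0 .
$$

The matrices $J$ and $\tilde J$ have the same moduli, and hence the same cavity equations. Yet in this regime $\tilde J$ has no eigenvalue beyond $t=1+o(1)$, by Theorem 1 with a smaller $\epsilon$, while those of $J$ reach $t\sim\log(N/\mu)$. Beyond any fixed $t>0$ the halo holds a fraction of order $1/\mu$ of the spectrum. This is the order of the sparse correction computed in [1].

We now derive these results, leaving the estimates to the Supplemental information. Write $J/z_c=X+\mathbf 1v^T$, where $X$ is centered, $\mathbf 1$ is the all-ones vector and $v_j=\mathbb EJ_{1j}/z_c$. Thus $|v|^2=\alpha$. With $w=e^{-\alpha s}$, and wherever $I-wX$ is invertible,
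$$
\det(I-wJ/z_c)=\det(I-wX)\,(1-h),\qquad h=w\,v^T(I-wX)^{-1}\mathbf 1 .\tag{3}
$$
The outliers are therefore the solutions of $h=1$.

A walk $\gamma=(i_0,\dots,i_k)$ has the value $X_\gamma=X_{i_0i_1}\cdots X_{i_{k-1}i_k}$. Call it a *lasso* if $i_0,\dots,i_{k-1}$ are distinct and $i_k$ is one of them. Let $(P_k)_{ij}$ and $(S_k)_{ij}$ be the sums of $X_\gamma$ over the self-avoiding walks and over the lassos, respectively, with $k$ steps from $i$ to $j$. Then $P_0=I$ and $P_kX=P_{k+1}+S_{k+1}$. For a cutoff $K$, the matrices $P=\sum_{k=0}^{K-1}w^kP_k$ and $S=\sum_{k=1}^Kw^kS_k$ satisfy
$$
P\,(I-wX)=I-S-w^KP_K .\tag{4}
$$

The relevant walks have about $1/\alpha$ steps. They rarely meet themselves when $1/\alpha\ll\sqrt N$, which is the origin of the threshold. The term of $h$ with no step is negligible by (1). We show in the Supplemental information that $h$ is then close to
$$
h_0(s)=\sum_{k=1}^{K-1}\xi_k\,e^{-\alpha(k+1)s},\qquad \xi_k=v^TP_k\mathbf 1 ,\tag{5}
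$$
and that the $\xi_k$ have nearly the cumulants of independent Gaussians of variance $\alpha$. Away from the real axis, $h_0$ converges to the centered Gaussian analytic function $g$ on $\operatorname{Re}s>0$ with
$$
\mathbb E\,g(s)\overline{g(s')}=\frac1{s+\bar s'},\qquad \mathbb E\,g(s)g(s')=0 .
$$

The solutions of $g=1$ can be described exactly, by adapting the computation of Peres and Virág for the solutions of $g=0$ [10]. Take distinct points $s_1,\dots,s_n$ and set $t_i=2\operatorname{Re}s_i$. By the Kac–Rice formula [11], the $n$-point intensity $\rho_n$ is the density of $(g(s_i))_i$ at $\mathbf 1$, multiplied by the conditional mean of $\prod_i|g'(s_i)|^2$. Put
$$
\Gamma_{ij}=\frac1{s_i+\bar s_j},\qquad \beta(s)=\prod_i\frac{s-s_i}{s+\bar s_i}.
$$
The function $1-\beta$ has the form $\sum_j c_j/(s+\bar s_j)$ and equals $1$ at every $s_i$. It is therefore the conditional mean of $g$, and $(c_j)=\Gamma^{-1}\mathbf 1$. Its behavior at infinity gives
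$$
\mathbf 1^T\Gamma^{-1}\mathbf 1=\sum_i t_i .\tag{6}
$$

The covariance of $g$ is the reproducing kernel of the Hardy space of the half-plane. Multiplication by $\beta$ maps this space isometrically onto the functions vanishing at the $s_i$. Conditionally on $g(s_i)=1$ for all $i$, we thus have $g=1-\beta+\beta\tilde g$, where $\tilde g$ is an unconditioned copy of $g$. Cauchy's determinant gives $\prod_i|\beta'(s_i)|=\det\Gamma$, so
$$
\rho_n=\pi^{-n}e^{-\sum t_i}\,(\det\Gamma)\,\Pi_n,\qquad \Pi_n=\mathbb E\prod_i|\tilde g(s_i)-1|^2 .
$$
By Wick's formula, $\Pi_n$ is the sum of $\prod\Gamma_{ij}$ over all partial matchings of rows with columns. We claim the following variant of Borchardt's identity:
$$
\Pi_n=\det(\Gamma_{ij}+\Gamma_{ij}^2)\big/\det\Gamma .\tag{7}
$$

To prove it, write $\Gamma_{ij}=1/(x_i+y_j)$ with independent variables. As a function of $x_1$, the denominator vanishes only at the other $x_i$, simply, and the numerator vanishes there too. Both sides of (7) are thus bounded at infinity, with at most simple poles at the $-y_j$. On each side, the residue at $-y_j$ is the same expression with row $1$ and column $j$ removed. By induction on $n$, the difference of the two sides does not depend on $x_1$. By symmetry it depends on no variable. Scaling all variables to infinity sends both sides to $1$, which proves (7).

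Since $\pi\mathcal K(s,s')=e^{-u}(u^{-1}+u^{-2})$ with $u=s+\bar s'$, we conclude that
$$
\rho_n=\det\big(\mathcal K(s_i,s_j)\big)_{i,j\le n}.\tag{8}
$$
Kernels like (2), with a bounded range of integration, describe resonances in chaotic scattering [12]. Integrating $\mathcal K(s,s)$ gives the profile in Theorem 2. The outermost solutions are rare and asymptotically independent, which leads to Theorem 3.

For the linear dynamics $\dot x=-x+\gamma Jx$, in the regime of Theorem 3, stability is lost at a gain $\gamma$ below $1/z_c$ by a relative amount asymptotic to $\frac\alpha4\log\frac1\alpha$. The first unstable mode is whp oscillatory, with a frequency of order $\sqrt\alpha$. Some cases remain open. For $\mu\le N^{1/2+o(1)}$ we prove only an upper bound on the tail. The constant $\mu_0$ is large, so the value $\mu=8$ used in [1] is not covered. Unbalanced networks, in which $h$ acquires a deterministic term, are not treated.

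---

# Supplemental information

Throughout, $N$ is large and $C$ denotes constants that may change from line to line. In Theorems 2 and 3 we may assume $\epsilon<1/4$.

## I. Moments of sums over walks

Matrices of self-avoiding walks were used for sparse graphs in [13], and the reduction of walks to diagrams follows the idea of [14]. We need a count that remains useful for walks of length nearly $\sqrt N$.

We use only that $X$ has independent, real, centered entries with
$$
|X_{ij}|\le b=C\mu^{-1/2},\qquad \mathbb EX_{ij}^2=\sigma_j^2\le C/N,\qquad \sum_j\sigma_j^2=1 .
$$
This holds for $(J-\mathbb EJ)/z_c$ and for $\tilde J/(z_c\sqrt{1+\alpha})$. In this section $C$ depends only on $f,J_{\rm ex},J_{\rm inh}$.

A *family* is an $n$-tuple of walks, each with at least one step, in which every directed edge $e$ that occurs has total multiplicity $m_e\ge2$. The expectation $\mathbb E\prod X_\gamma$ vanishes for other tuples. For a family its modulus is at most
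$$
W=\prod_{e=(i,j)}\sigma_j^2\,b^{m_e-2}.
$$
For the graph traced by a family, put
$$
\kappa=\#\text{edges}-\#\text{vertices}+\frac n2,\qquad M=\sum_e(m_e-2).
$$
We call the integer $4\kappa+M$ the *defect* of the family.

**Lemma 1.** *(a) The defect is nonnegative. It is at least $2n-4$ if the graph is connected. It is at least $q$ if the walks contain $q$ lassos occupying disjoint sets of steps.*

*(b) Let $D\ge1$ and suppose that*
$$
\zeta:=CD^3\max\big\{b,\ (e^{Q/D}L^2/N)^{1/4}\big\}\le\tfrac12 .
$$
*Consider the families that have at most $L$ steps in total, leave each vertex at most $Q$ times, and have defect at least $q$. The sum of $W$ over them is at most $(CnD)^n(NL)^{n/2}\zeta^q$.*

*Proof.* (a) Let $d_x$ be the total degree of a vertex $x$, a loop counting twice. Let $n_x$ be the number of starts and ends of walks at $x$. Then
$$
2\kappa=\sum_x(d_x-2+n_x/2).\tag{S1}
$$
Every term is nonnegative, because $d_x=1$ forces $n_x\ge2$.

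A component with $n'$ walks and cyclomatic number $\chi'$ contributes $\kappa'=\chi'-1+n'/2\ge0$ to $\kappa$. This gives the bound for connected graphs. It also gives $\chi'\le2\kappa'$, since $n'=1$ forces $\chi'\ge1$. Hence some set of at most $2\kappa$ edges meets every cycle. These edges carry at most $4\kappa+M$ steps, and every lasso contains one of those steps.

(b) Fix $\kappa$ and $M$. Mark $x$ if $n_x\ge1$ or $d_x\ge3$. A marked vertex contributes at least $1/2$ to (S1) unless $d_x=1$ and $n_x=2$. So there are at most $V:=n+4\kappa$ marked vertices.

The marked vertices cut the graph into directed chains, each of constant multiplicity. The number of chains exceeds the number of marked vertices by $\kappa-n/2$, so it is at most $n/2+5\kappa$. Contracting each chain to one edge gives a *diagram*. On it the walks make at most $H:=n+10\kappa+M$ steps.

Call a chain *light* if its multiplicity is $2$. At a marked vertex, the number of ends of light chains is at most
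$$
2(d_x-2)+\tfrac32n_x .
$$
Indeed, this quantity is at least $d_x$ except in two cases. If $(d_x,n_x)=(2,1)$, one of the two multiplicities is odd. If $(d_x,n_x)=(3,0)$, conservation of flow excludes three light ends. Summing over $x$ shows that there are at most $2\kappa+n/2=V/2$ light chains.

We now count families in four steps.

*Diagrams.* A diagram has a spanning forest directed away from at most $n$ roots, and at most $\kappa+n/2$ further edges. Specify the forest, the number of further edges leaving each vertex, and their heads. This gives at most $C^{n+\kappa}V^{\kappa+n/2}$ diagrams up to isomorphism.

*Walks on a diagram.* There are at most $V^n2^H$ choices of starting points and lengths. The out-degrees $d_x^+$ satisfy $\sum_x(d_x^+-1)_+\le\kappa$, because each sink ends at least two walks. Also $d\le De^{(d-1)/D}$ for $d\ge1$. If every step picks an outgoing edge uniformly, each admissible tuple of walks therefore has probability at least $D^{-H}e^{-Q\kappa/D}$. So there are at most $D^He^{Q\kappa/D}$ such tuples.

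*Lengths of chains.* The chains that are not light have total length at most $M$, which leaves at most $2^M$ choices. For $k\le V/2$ light chains there are at most $L^k/k!\le(6eL/V)^{V/2}$ choices. Here we used $V/2\le3L$.

*Labels of vertices.* A vertex of in-degree $d\ge1$ contributes $\sum_j\sigma_j^{2d}\le(C/N)^{d-1}$. Each of the at most $n/2$ sources contributes $N$. The sum of $W$ over labels is thus at most $C^{\kappa}N^{n/2-\kappa}b^M$.

The powers of $V$ combine to $V^{n-\kappa}\le n^ne^{4\kappa}$. The product of the four bounds is at most
$$
(CnD)^n(NL)^{n/2}\,\big(CD^{10}e^{Q/D}L^2/N\big)^{\kappa}\,(CDb)^M .
$$
At most $2^k$ pairs $(\kappa,M)$ have defect $k$. Summing a geometric series finishes the proof. ∎

## II. Resolvent outside the critical circle

Let $\ell=\lceil\log N\rceil$. Every walk below is a concatenation of at most $\ell$ pieces, each a lasso or a self-avoiding walk with at most $K$ steps. So Lemma 1 applies with $L=n\ell K$ and $Q=n\ell$. Fix an even integer $n_1>12/\epsilon$. We use two choices of parameters.

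- **Case A (Theorem 1).** Take $K=\lceil N^{1/2-3\epsilon/2}\rceil$, $n\le n_1$ and $D=n_1/\epsilon$. Then $e^{Q/D}\le eN^\epsilon$, and $\zeta\le e^{-20}$ if $\mu_0$ is large.
- **Case B (Theorems 2 and 3).** Take $K=\lceil\ell^4/\alpha\rceil$ and $D=Q$, with $n$ at most a fixed power of $\ell$. Then $\zeta\le N^{-\epsilon/3}$.

If $F$ is a polynomial of degree less than $N$ and $n$ is even, Cauchy–Schwarz applied to the coefficients of $F^{n/2}$ gives
$$
\sup_{|w|\le1}|F(w)|^n\le nN\int_0^{2\pi}|F(e^{i\theta})|^n\frac{d\theta}{2\pi}.\tag{S2}
$$

A walk occurs at most once in $\sum_jS^jP$. Indeed, its pieces are recovered by cutting at the first self-intersection and starting again. Apply Lemma 1 with $n=2$ to squared Hilbert–Schmidt norms, then (S2) and Markov's inequality. Whp, for all $|w|\le1$,
$$
\|P\|,\ \|P_K\|,\ \|S\|,\ \Big\|\sum_{j<\ell}S^jP\Big\|\le N^2,\qquad \|S^\ell\|\le N^{-18}.
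$$
The last bound uses that the defect is at least $2\ell$, and $\zeta^{2\ell}\le N^{-40}$.

Now let $|w|\le e^{-\ell^3/K}$ and $R=S+w^KP_K$. For $j\le\ell$,
$$
\|R^j-S^j\|\le\ell(2N^2)^\ell e^{-\ell^3},
$$
which is smaller than every power of $1/N$. By (4), $\sum_{j<\ell}R^jP\,(I-wX)=I-R^\ell$. Hence $I-wX$ is invertible throughout this disc, and
$$
(I-wX)^{-1}=\sum_{j<\ell}S^jP+O(N^{-15}).\tag{S3}
$$
In Case A, the invertibility proves the first two bounds of Theorem 1.

We have $|v_j|\le C\sqrt{\alpha/N}$. By (1), $|v^T\mathbf 1|$ obeys the same bound. So (S3) gives
$$
h=h_0+h_1+O(N^{-1/2}),\qquad h_1=w\sum_{1\le j<\ell}v^TS^jP\mathbf 1 .
$$
Every walk in $h_1$ contains a lasso. With $n=n_1$, Lemma 1 and (S2) yield
$$
\mathbb E\sup_{|w|\le1}|h_k|^n\le nN(CnD)^n(\alpha L)^{n/2}\zeta^{kn},\qquad k=0,1 .\tag{S4}
$$
In Case A with $\mu\le N^{1/2+\epsilon}$, we have $\alpha L=O(\ell N^{-\epsilon/2})$, so the right side tends to zero. Thus $|h|<1$ on the disc whp, and (3) completes the proof of Theorem 1. ∎

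From now on we are in Case B, and we put $c=\epsilon/5$. Both $D$ and $\alpha L$ are bounded by powers of $\ell$, so (S4) gives $\sup|h_1|\le N^{-\epsilon/4}$ whp. Therefore, whp, the eigenvalues with $\operatorname{Re}s\ge1/\ell$ are the solutions of $h=1$, with multiplicity, and
$$
|h-h_0|\le\alpha^c\qquad\text{for }\operatorname{Re}s\ge1/\ell .\tag{S5}
$$

Distinct self-avoiding walks have orthogonal values. The $\xi_k$ are thus centered and uncorrelated, with
$$
\alpha(1-CK^2/N)\le\mathbb E\xi_k^2\le\alpha .
$$
It follows that $\mathbb E|h_0(s)|^2\le1/t$. For real parts bounded away from zero, it also follows that
$$
\mathbb E\,h_0(s)\overline{h_0(s')}=\frac{\alpha}{e^{\alpha(s+\bar s')}-1}+O(\alpha^c),\qquad
\mathbb E\,h_0(s)h_0(s')=\frac{\alpha}{e^{\alpha(s+s')}-1}+O(\alpha^c).\tag{S6}
$$
When both angles lie in $[\alpha^{9/10},\pi-\alpha^{9/10}]$, these are the covariances of $g$ up to $O(\alpha^c)$.

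The joint cumulant of $n$ walk values vanishes unless the walks form a connected family. In its expansion over partitions, the absolute values of the coefficients sum to at most $n^n$. Each product of moments has modulus at most $W$, since $\sigma_j^2\le b^2$. By Lemma 1, for complex $|a_k|\le1$ and $3\le n\le\ell^{O(1)}$,
$$
\Big|\operatorname{cum}_n\Big(\sum_ka_k\xi_k\Big)\Big|\le n^n(CnD)^n(\alpha L)^{n/2}\zeta^{2n-4}\le\alpha^{cn}.\tag{S7}
$$

## III. Profile of the halo

Fix $\theta\notin\pi\mathbb Z$. By (S6) and (S7), the finite-dimensional laws of $h_0(\cdot+i\theta/\alpha)$ converge to those of $g$. The bound $\mathbb E|h_0|^2\le1/t$ gives tightness as analytic functions on the half-plane. Theorem 2(b) now follows from (S5), Hurwitz's theorem and (8).

For two such angles with $\theta'\not\equiv\pm\theta \pmod{2\pi}$, the two limits are independent. Angular averages of bounded local statistics therefore converge in probability to their means under $g$, because their variances tend to zero.

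Apply this to $\min\{A,\sum\varphi\}$, where the sum runs over the shifted solutions of $h=1$ and $\varphi(s)=\varphi_1(t)\varphi_2(\operatorname{Im}s)$. Choose $\varphi_1,\varphi_2$ continuous, nonnegative and compactly supported, with $\varphi_1\le1_{t>t_0}$ and $\int\varphi_2=1$. The angular average is at most $\alpha\mathcal N(t_0)/2\pi$. Letting $A\to\infty$ and $\varphi_1\uparrow1_{t>t_0}$, we obtain, in probability,
$$
\alpha\mathcal N(t_0)\ge\int_{t_0}^\infty e^{-t}(t^{-1}+t^{-2})\,dt-o(1)=\frac{e^{-t_0}}{t_0}-o(1).\tag{S8}
$$

For the reverse bound, note that $h=0$ at $w=0$. Jensen's formula gives
$$
\int_{t_0}^\infty\alpha\mathcal N(t)\,dt=\int_0^{2\pi}\log\big|1-h(t_0/2+i\theta/\alpha)\big|^2\,\frac{d\theta}{2\pi}.
$$
Bound the integrand by $\log(\eta+|1-h|^2)$ with $\eta>0$. By (S5) and the second-moment bound on $h_0$, its average converges to $\mathbb E\log(\eta+|1-g(t_0/2)|^2)$.

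The variable $g(t_0/2)$ has a uniform phase, and its squared modulus is exponential with mean $1/t_0$. As $\eta\downarrow0$, the limit therefore decreases to
$$
\mathbb E\log^+|g(t_0/2)|^2=\int_{t_0}^\infty\frac{e^{-t}}t\,dt .
$$
For $t_1>t_0$, subtract the lower bound on $\int_{t_1}^\infty\alpha\mathcal N$ supplied by (S8) and the monotonicity of $\mathcal N$. This gives
$$
(t_1-t_0)\,\alpha\mathcal N(t_1)\le\int_{t_0}^{t_1}\frac{e^{-t}}t\,dt+o(1).
$$
Letting $t_0\uparrow t_1$ proves Theorem 2(a). ∎

## IV. Gaussian comparison for rare events

The extreme eigenvalues depend on local events whose probabilities are powers of $\alpha$. We need these probabilities with a small relative error, and use the method of cumulants [15]. Call a quantity *moderate* if it is bounded by a fixed power of $\tau$, and *negligible* if it is $O(\alpha^A)$ for every $A$.

Let $Y$ list the real and imaginary parts of $h_0$ at a moderate number of points, and let $n_0$ be moderate. By (S7), uniformly over complex vectors $a$ of moderate norm,
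$$
\Psi(a):=\sum_{n=2}^{n_0}\frac{\operatorname{cum}_n(a\cdot Y)}{n!}=\frac12\,a\cdot\operatorname{Cov}(Y)\,a+o(1).\tag{S9}
$$
For $n\le n_0$, the $n$th Taylor coefficient of $x\mapsto e^{\Psi(xa)}$ is $\mathbb E(a\cdot Y)^n/n!$.

Let $t\ge1/2$ and the even integer $n$ be moderate. Cauchy's estimate on $|x|=\sqrt{nt}$ bounds the $n$th moments of $\operatorname{Re}h_0(s)$ and $\operatorname{Im}h_0(s)$ by $C\sqrt n\,(n/et)^{n/2}$. For fixed $u>0$ and large moderate $t$, take $n$ to be the largest even integer below $tu^2$. Markov's inequality gives
$$
\mathbb P(\operatorname{Re}h_0(s)\ge u)\le C\sqrt t\,e^{-tu^2/2}.\tag{S10}
$$

Next take $n\approx\tau^2$ and apply Cauchy's formula around each of the $O(1/\alpha)$ unit segments in a period of the line $t=1$. With the maximum principle, this shows that outside an event of negligible probability
$$
|h_0|,\ |h_0'|\le\tau^2\qquad\text{for all }t\ge1 .\tag{S11}
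$$
The same bounds hold for $g$ on any moderate number of unit squares in $t\ge1$.

We work in the region
$$
\mathcal D=\{\tau/3\le t\le10\tau,\ \ \alpha^{9/10}\le\theta\le\pi-\alpha^{9/10}\}.
$$
Lengths are measured in the variable $s$.

**Lemma 2.** *Fix $n$ and $A>0$, and let $\delta=\tau^{-A}$. Let $\Omega\subset\mathcal D$ be a union of $n$ closed rectangles with sides at most $\tau^3$. For a set $\mathcal F$ of functions analytic near $\Omega$, let $\mathcal F^\delta$ consist of the analytic functions uniformly within $\delta$ of a member of $\mathcal F$ on $\Omega$. Then, uniformly in $\Omega$ and $\mathcal F$,*
$$
\mathbb P(h_0\in\mathcal F)\le(1+o(1))\,\mathbb P(g\in\mathcal F^\delta)+\text{negligible}.
$$
*The same holds with $h_0$ and $g$ exchanged.*

*Proof.* Put $\eta=\delta\tau^{-3}$ and choose an $\eta$-net of moderate size in each rectangle. Let $Y,Y'\in\mathbb R^d$ list the values of $h_0$ and $g$ on these nets. With $G$ an independent standard Gaussian vector, let $p,p'$ be the densities of $Z=Y+\eta G$ and $Z'=Y'+\eta G$. The covariance $\Sigma$ of $Z'$ satisfies $\eta^2\le\Sigma\le d$. By (S6) and (S9), for complex $a$ of moderate norm,
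$$
\Psi(a)+\tfrac12\eta^2\,a\cdot a=\tfrac12\,a\cdot\Sigma a+o(1).\tag{S12}
$$

Let $U=\tau^{A_1}$, with $A_1$ large in terms of $n$ and $A$, and take $n_0=2\lceil U^3\rceil$. For real $a$ with $\|a\|_\infty\le U$, Cauchy's estimate on $|x|=2$ bounds the $k$th coefficient of $e^{\Psi(xa)}$ by $2^{-k}e^{2d^2U^2+1}$. Taylor's formula for the characteristic function, with remainder $\mathbb E(a\cdot Y)^{n_0}/n_0!$, then gives
$$
\mathbb Ee^{ia\cdot Y}=e^{\Psi(ia)}+O(e^{-U}).
$$
By Fourier inversion,
$$
p(y)=(2\pi)^{-d}\int_{\|a\|_\infty\le U}e^{-ia\cdot y+\Psi(ia)-\eta^2a\cdot a/2}\,da+O(e^{-U/2}).
$$

Suppose $\|y\|_\infty\le2\tau^2$. The integrand is entire, so we may translate the cube by $-i\Sigma^{-1}y$, one coordinate at a time. This translation is bounded by a power of $\tau$ that does not depend on $A_1$. On the side faces $\operatorname{Re}a\cdot\Sigma\operatorname{Re}a\ge\eta^2U^2$, so by (S12) they contribute $O(e^{-U/2})$. At the point $a-i\Sigma^{-1}y$, with $a$ real, the integrand is
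$$
(1+o(1))\,e^{-y\cdot\Sigma^{-1}y/2}\,e^{-a\cdot\Sigma a/2}.
$$
Hence $p(y)=(1+o(1))p'(y)+O(e^{-U/2})$.

The set of these $y$ has volume $e^{o(U)}$. By (S11), it contains $Z$ and $Z'$ except with negligible probability. So for every Borel set $\mathcal V$,
$$
\mathbb P(Z\in\mathcal V)=(1+o(1))\,\mathbb P(Z'\in\mathcal V)+\text{negligible}.
$$

Take for $\mathcal V$ the vectors that differ by less than $2\eta\tau$, at every net point, from some member of $\mathcal F$ that is $\tau^2$-Lipschitz on each rectangle. Outside events of negligible probability, $h_0\in\mathcal F$ implies $Z\in\mathcal V$, and $Z'\in\mathcal V$ implies $g\in\mathcal F^\delta$. The reverse inequality is proved in the same way. ∎

Call $B\subset\mathcal D$ a *block* if
$$
B=\{a\le t\le10\tau,\ \operatorname{Im}s\in I\},\qquad a\le9\tau,\quad \tau^2\le|I|\le\tau^3,
$$
where $I$ is a closed interval. Its mean number of solutions of $g=1$ is
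$$
\Lambda(B)=\int_B\mathcal K(s,s)\,d^2s=(1+o(1))\frac{|I|\,e^{-a}}{2\pi a}.
$$
In particular $e^{-a}\ll\Lambda(B)\ll1$.

**Lemma 3.** *Fix $n$. Uniformly over blocks $B_1,\dots,B_n$ at mutual distances at least $\tau^2$,*
$$
\mathbb P(h_0=1\text{ somewhere in each }B_i)=(1+o(1))\prod_i\Lambda(B_i),
$$
$$
\mathbb P\Big(\min_{\partial B_1}|h_0-1|\le\alpha^c\Big)=o(\Lambda(B_1)).
$$

*Proof.* Let $\nu_i$ count the solutions of $g=1$ in $B_i$. For points in different blocks,
$$
|\mathcal K(s,s')|^2\le C\tau^{-2}\,\mathcal K(s,s)\,\mathcal K(s',s').
$$
So (8) gives $\mathbb E\prod\nu_i=(1+o(1))\prod\Lambda(B_i)$. Moreover,
$$
0\le\prod_i\nu_i-1_{\{\text{all }\nu_i\ge1\}}\le\sum_j(\nu_j-1)\prod_i\nu_i .
$$
By Hadamard's inequality, the right side has mean at most $\sum_j\Lambda(B_j)\prod_i\Lambda(B_i)$. This proves the first formula with $g$ in place of $h_0$.

Let $\delta=\tau^{-A}$. Let $\mathcal E$ be the event that $|g-1|\le2\delta$ somewhere in each block, and also somewhere on the boundary of at least one block. Cover that boundary and the other blocks by nets of mesh $\delta\tau^{-2}$. There are at most $\tau^C\delta^{1-2n}$ resulting $n$-tuples of points, with $C$ independent of $A$. On $\mathcal E$, by (S11), one tuple has $|g(s_i)-1|\le3\delta$ for all $i$, except with negligible probability.

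For these separated points $\|\Gamma^{-1}\|=O(\tau)$. By (6), for large $A$, the density of $(g(s_i))_i$ on this polydisc is at most $\tau^Ce^{-\sum a_i}$, where $a_i$ is the lower level of $B_i$. Consequently,
$$
\mathbb P(\mathcal E)\le\delta\,\tau^Ce^{-\sum a_i}+\text{negligible}=o\Big(\prod_i\Lambda(B_i)\Big)
$$
for $A$ large. Negligible terms are absorbed because $a_i\le9\tau$. Lemma 2 now gives the second formula.

For the first, let $\mathcal F$ be the set of functions taking the value $1$ in each block. By Rouché's theorem, $g\in\mathcal F^\delta$ implies that $g\in\mathcal F$ or $\mathcal E$ holds. Lemma 2 gives the upper bound.

For the lower bound, apply Lemma 2 in the other direction to the members $F$ of $\mathcal F$ with $|F-1|>2\delta$ on all the boundaries. By Rouché's theorem, their $\delta$-neighborhood lies in $\mathcal F$. ∎

## V. Extreme eigenvalues

We first exclude two regions, using (S10) on nets of mesh $\tau^{-3}$ together with (S5) and (S11).

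On the line $t=9\tau$, take $u=0.6$. The union bound is at most $\tau^C\alpha^{-1}\alpha^{1.62}\to0$. Thus $\operatorname{Re}h<1$ on this line whp. By the maximum principle there is no eigenvalue with $t\ge9\tau$.

For $\tau/3\le t\le9\tau$ and angles within $2\alpha^{9/10}$ of $0$ or $\pi$, take $u=0.9$. The union bound is at most $\tau^C\alpha^{-0.1}\alpha^{0.135}\to0$. So whp this region contains no eigenvalue either.

Now let $a:[0,\pi]\to[\tau/3,9\tau]$ be a function that, apart from at most one jump, varies by $o(1)$ on intervals of length $2\alpha\tau^3$. We claim that
$$
\int_0^\pi\frac{e^{-a(\theta)}}{2\pi\alpha\,a(\theta)}\,d\theta\to\Lambda<\infty
\quad\Longrightarrow\quad
\mathbb P\big(\text{no eigenvalue has }t>a(|\theta|)\big)\to e^{-\Lambda}.\tag{S13}
$$
The proof is by factorial moments, as for the roots of random polynomials in [16]. Since $J$ is real, it suffices to consider $\theta\in[0,\pi]$.

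Cut the range of $\operatorname{Im}s$ in $\mathcal D$ into intervals of lengths alternately $\tau^3$ and $\tau^2$. The leftover piece lies in an excluded region. Over each interval place a block, whose lower level is either always the infimum or always the supremum of $a$ on that interval. These two choices sandwich the event in (S13).

For either choice, the short blocks have $\sum\Lambda(B)\to0$ and the long blocks have $\sum\Lambda(B)\to\Lambda$. The excluded angles and the jump contribute only $O(\alpha^{1/3-1/10})$ to the integral.

By Lemma 3, (S5) and Rouché's theorem, whp $h$ and $h_0$ take the value $1$ in the same blocks, never on a boundary, and in no short block. By Lemma 3 again, the $n$th factorial moment of the number of long blocks in which $h_0$ takes the value $1$ tends to $\Lambda^n$. That number is asymptotically Poisson, which proves (S13).

For the spectral radius, take $a=\tau-\log(2\tau)+x$. Then $\Lambda=e^{-x}$. Since $\alpha\tau^2\to0$, we may replace $e^{\alpha t/2}$ by $1+\alpha t/2$. This proves the first formula of Theorem 3.

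For the rightmost eigenvalue, use $\operatorname{Re}\lambda=z_ce^{\alpha t/2}\cos\theta$ and take
$$
a(\theta)=\min\Big\{9\tau,\ \frac\tau2-\log(2\sqrt\pi\,\tau)+x-\frac2\alpha\log\cos\theta\Big\},
$$
with $a=9\tau$ for $\theta\ge\pi/2$. This function has Lipschitz constant $O(\sqrt{\tau/\alpha})$, so (S13) applies. The angles at which $a=9\tau$ contribute $o(1)$. On the others, substitute $\theta=\sqrt\alpha\,y$. Since $\log\cos\theta\le-\theta^2/2$, dominated convergence gives
$$
\Lambda=e^{-x}\,\frac2{\sqrt\pi}\int_0^\infty e^{-y^2}dy=e^{-x}.
$$
This proves the second formula.

Finally, fix $y>0$, and use $x=x_1$ for $\theta\le\sqrt\alpha\,y$ and $x=x_2$ for larger angles. Then
$$
\Lambda=e^{-x_1}\operatorname{erf}(y)+e^{-x_2}\big(1-\operatorname{erf}(y)\big).
$$
The rescaled maxima of $\operatorname{Re}\lambda$ over the two ranges of angles therefore converge to independent shifted Gumbel variables. The first is the larger with probability $\operatorname{erf}(y)$. Since $|\operatorname{Im}\lambda_*|=(1+o(1))\,z_c|\arg\lambda_*|$ whp, this gives the last assertion for $y>0$. Letting $y\downarrow0$ gives it for $y=0$, which completes the proof of Theorem 3. ∎
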